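# The Price of Chain Decoding in Distributed Mean Estimation with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Wu proposed to estimate the mean of $n$ vectors with known pairwise distance bounds by decoding along chains, each decoded vector serving as side information for the next. We ask how much communication this restriction wastes. In high dimension, for every $n$, all distance bounds and every target error, chains taken from a minimum spanning tree use on average at most one bit per coordinate per client more than the best protocol. That protocol may be interactive and need not decode any individual vector. As the error tends to zero the loss is at most half a bit, and this constant is optimal. We also bound the cost of individual bit budgets, of a prescribed decoding order and of short chains. As a by-product, the high-rate minimax error is determined within a factor of two.

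## I. Introduction

Averaging the vectors of many clients is a basic step of distributed training, and communication often dominates its cost [2]. Mayekar, Suresh and Tyagi [3] showed that a server holding an approximation of each vector can save bits through Wyner–Ziv coding, with no probabilistic model of the data. Liang and Wu [1] added bounds on the distances between clients. Their server follows a chain $y_{i_1}\to x_{i_1}\to\cdots\to x_{i_l}$, decoding each vector from its message and the estimate of the preceding vector.

A chain gives up three possibilities. It uses one neighbour when many may be informative. It reconstructs every vector although only the mean is wanted. It also makes no use of interaction. For general sources such restrictions can be expensive: if $X_1,X_2$ are independent uniform strings, no single one of them helps to decode $X_1\oplus X_2$. We ask what they cost when all that is known about the data is a set of distance bounds.

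Our contributions are as follows, with rates measured in bits per coordinate per client.

1. We prove a lower bound for interactive protocols under arbitrary distance bounds (Lemma 2).
2. We show that chains lose at most one bit. At high accuracy their worst-case loss is exactly half a bit (Theorem 1). If each client has its own budget, they lose at most three bits (Theorem 2).
3. We show that any decoding order costs at most two further bits, and that the chain length needed for bounded loss is $\Theta(\log n)$ (Theorem 3).

## II. Problem Setting

Client $i\in[n]$ holds $x_i\in\mathbb R^d$, and the server holds $y_1,\dots,y_n\in\mathbb R^d$. An input is *admissible* if
$$\|x_i-y_i\|\le\Delta_i,\qquad \|x_i-x_j\|\le\Delta_{ij}\quad(i\ne j).$$
The norm is Euclidean. The positive numbers $\Delta_i$ and $\Delta_{ij}=\Delta_{ji}$ form the *profile*, which everyone knows. The server estimates $\bar x=\frac1n\sum_i x_i$. The MSE of a protocol is the supremum of $\mathbb E\|\hat{\bar x}-\bar x\|^2$ over admissible inputs, the expectation being over shared randomness $U$. Logarithms are to base 2.

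In a *simultaneous message passing* (SMP) protocol, Client $i$ sends $r_i$ bits computed from $(x_i,U)$. In an *interactive* protocol, the parties write bits on a public board. The board and $U$ determine who writes next, and each bit depends on the writer's input, the board and $U$. Client $i$ writes at most $r_i$ bits, and the server's bits are free.

We always project the output onto the ball with centre $\frac1n\sum_i y_i$ and radius $\frac1n\sum_i\Delta_i$. On admissible inputs this keeps the error bounded and never increases it.

Let $\mathbf R=(R_1,\dots,R_n)$ and $D>0$. The pair $(\mathbf R,D)$ is *achievable* if, for every $\epsilon>0$ and all large $d$, some interactive protocol has $r_i\le d(R_i+\epsilon)$ and MSE at most $D+\epsilon$. *SMP-achievable* is defined likewise. Both sets are closed. Write $R^*(D)$ and $R_{\rm smp}(D)$ for the least average rate $\frac1n\sum_iR_i$ in the two cases.

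Consider the complete graph on $\{0,\dots,n\}$ with edge lengths $\Delta_{ij}$ and $\Delta_{0i}=\Delta_i$. We use the following notation.

- $\rho(i,j)$ is the shortest-path distance.
- $u(i,j)\le\rho(i,j)$ is the least possible length of the longest edge on a path from $i$ to $j$.
- $\ell_1,\dots,\ell_n$ are the edge lengths of a minimum spanning tree. Their minimum is $\ell_{\min}$ and their geometric mean is $G$.

Whenever an order of the clients is chosen, we renumber them in that order and put
$$g_i=\min_{0\le j<i}\rho(i,j),\qquad u_i=\min_{0\le j<i}u(i,j).$$

For $t\ge0$, the relation $u(i,j)\le t$ is an equivalence relation, known as single linkage [14]. Suppose it has $k(t)+1$ classes. By Kruskal's algorithm, exactly $k(t)$ of the $\ell_i$ exceed $t$. The same holds for the $u_i$, because $u_i>t$ means that $i$ is the first member of a class not containing 0. Every spanning tree $T$ has at least $k(t)$ edges with $\rho>t$. Hence
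$$(u_i)\text{ is a rearrangement of }(\ell_i),\qquad \prod_{ij\in T}\rho(i,j)\ge G^n. \tag{1}$$

## III. Previous Work

With $r\le d$ bits per client, the estimator of [3] has MSE $O\big(\frac{d\log\log n}{n^2r}\sum_i\Delta_i^2\big)$. The bound of [1] involves a recursively defined quantity for each chain. That quantity is at least the squared sum of the link lengths, and so at least $\rho(i,0)^2$. The bound therefore gives no gain over [3] when the profile obeys the triangle inequality. No lower bound is given in [1].

Davies et al. [4] treat a common bound on all pairwise distances, with results that are tight up to a constant factor in the number of bits. The schemes of [5], [6] are analysed through aggregate measures of dissimilarity. For lossless coding, [7], [8] use spanning trees and arborescences to optimize over schemes with one predecessor per source. To our knowledge, no constant gap between such schemes and unrestricted mean estimation was known. Such a gap is not automatic, since lattice codes can save rate by computing a linear function without decoding its arguments [9].

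Our proofs borrow the following ideas.

- The quantizer is a quantize-and-bin scheme with Poisson codebooks, as in [13].
- The lower bound uses conditional informations as in the Gaussian CEO problem [10], couples a sum to a hidden variable as in [11], and recurses on a Gaussian tree as in [12]. Those works concern non-interactive coding of a given source.
- Attaching each vertex to its nearest earlier vertex is the greedy rule of [15], and random orders for it appear in [16].

The main new ingredient is a Gaussian tree, built from an arbitrary profile, in which the unweighted sum is a sufficient statistic at every node.

## IV. New Protocol and New Bounds

### A. New Protocol

*1) Quantizer for given chains.* Fix an order and predecessors $p(i)\in\{0,\dots,i-1\}$ with $\rho(i,p(i))\le\rho(i,0)$. The chain of Client $i$ is $i,p(i),p(p(i)),\dots,0$. Its *length* is the number of clients on it.

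If $p(i)\ne0$, a shortest path from $i$ to $p(i)$ avoids 0, so $\|x_i-x_{p(i)}\|\le\rho(i,p(i))$. The server then uses the reference $h_i=\hat x_{p(i)}$. If $p(i)=0$, let $j$ be the last client on a shortest path from $i$ to 0. Then $\|x_i-y_j\|\le\rho(i,0)$, and the server uses $h_i=y_j$.

Choose noise levels $q_1,\dots,q_n>0$ and a small $\eta>0$. Put $q_0=0$ and
$$a_i=\rho(i,p(i))^2+q_{p(i)}+q_i,\qquad R_i=\frac12\log\frac{a_i}{q_i},\qquad D=\frac1{n^2}\sum_iq_i. \tag{2}$$

Let $v$ be the volume of the unit ball in $\mathbb R^d$. The codebook of Client $i$ is a Poisson process of points $(z,t)\in\mathbb R^d\times[0,\infty)$ with intensity $1/(vq_i^{d/2})$. Each point carries an independent uniform label of $r_i=\lfloor d(R_i+\eta)\rfloor$ bits. The codebooks are independent and are part of $U$.

- **Encoder.** Among the points with $\|z-x_i\|^2\le q_i$, take the point $(z_i,t_i)$ with least $t$ and send its label.
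- **Decoder.** Look for points with that label, with $t\le d$ and with $\|z-h_i\|^2\le(1+\eta)a_i$. If there is exactly one, let $\hat x_i$ be its position. Otherwise let $\hat x_i=h_i$.

The server outputs the average of the $\hat x_i$. The predecessor's quantization error enters the rate in (2) but not the successor's error, so errors do not accumulate along a chain.

After a random rotation, different blocks of coordinates may use different chains. We therefore define the *chain region* $\mathcal C$ as the closure of the set of pairs that dominate, coordinatewise, a convex combination of the pairs (2). Let $R_{\rm ch}(D)$ be the least average rate in $\mathcal C$ at error $D$.

*2) Selection of chains.*

**Algorithm 1.** Root a minimum spanning tree at 0, and order parents before children. Let $p(i)$ be the parent of $i$, and take $q_i=nD$.

Every path from $i$ to 0 crosses the cut defined by the parent edge of $i$, so $\rho(i,p(i))\le\rho(i,0)$. The average rate is at most
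$$R_{\rm T}(D)=\frac1{2n}\sum_{i=1}^n\log\Big(2+\frac{\ell_i^2}{nD}\Big).$$

**Algorithm 2.** Given an order, let $p(i)$ be the $\rho$-nearest vertex in $\{0,\dots,i-1\}$. Break ties by a rule fixed before the order is chosen.

### B. New Bounds

The four lemmas below are proved in the Appendix.

**Lemma 1.** The set of SMP-achievable pairs is convex and contains $\mathcal C$.

**Lemma 2.** Let $(\mathbf R,D)$ be achievable. For every order there are $s_1,\dots,s_n\ge0$ such that
$$\sum_{i\ge j}s_i\le\sum_{i\ge j}R_i\quad(j\in[n]),\qquad \frac12\sum_{i=1}^n u_i^2\,4^{-s_i}\le n^2D .$$

**Lemma 3.** For every order and every $j\in[n]$,
$$\sum_{i\ge j}\log(g_i/u_i)\le2(n-j+1).$$

The last lemma describes what the same encoders achieve under joint decoding.

**Lemma 4.** Let $q_i>0$, $D=\sum_iq_i/n^2$ and $c=1+2n\sqrt D/\ell_{\min}$.

(a) For every order, the rates $R_i=\frac12\log(c^2u_i^2/q_i)$ are SMP-achievable with error $D$.

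(b) Suppose all $\Delta_{ij}=1$ and all $\Delta_i=2^n$, so that $G=2$. Then error $D$ is SMP-achievable with the equal rates
$$R_i=\frac12\log\frac{c^2G^2}{nD}-\frac12+\frac{\log 2n}{2n}.$$

**Theorem 1 (Price of chains).** For every profile and every $D>0$,
$$R^*(D)\le R_{\rm ch}(D)\le R_{\rm T}(D)\le R^*(D)+\frac12+\frac12\log\Big(1+\min\Big\{1,\frac{2nD}{\ell_{\min}^2}\Big\}\Big).$$
Conversely, for every $n$ there is a profile with
$$\liminf_{D\to0}\big(R_{\rm ch}(D)-R_{\rm smp}(D)\big)\ge\frac12-\frac{\log2n}{2n}.$$

**Theorem 2 (Individual budgets).** If $(\mathbf R,D)$ is achievable, then $((R_1+3,\dots,R_n+3),D)\in\mathcal C$.

**Theorem 3 (Order and length).**

(a) For every order, Algorithm 2 with $q_i=nD$ has average rate at most $R_{\rm T}(D)+2$.

(b) For some order, all chains of Algorithm 2 have length at most $2\log n+2$.

(c) Let $n\ge2$ be a power of two, and allow only chains of length at most $\log n$ in the definition of $\mathcal C$. Then the excess of the least average rate over $R_{\rm T}(D)$ is unbounded over profiles and $D$.

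For the equal budgets used in [1], the lemmas also give the error itself. Define
$$\Gamma=\sup\prod_{i=1}^n\big(u_i^2/w_i\big)^{w_i},$$
where the supremum runs over all orders and all weights $0<w_1\le\dots\le w_n$ with sum 1.

**Corollary 1.** Let $D^*(R)$ be the least error achievable with all rates equal to $R$, in either the SMP or the interactive model. Then
$$\frac{\Gamma}{2n^2}\,4^{-R}\le D^*(R)\le(1+o(1))\,\frac{\Gamma}{n^2}\,4^{-R}.$$
The lower bound holds for all $R\ge0$, and the upper bound holds as $R\to\infty$.

**Remark 1.** Take $\Delta_i=i$ and $\Delta_{ij}=|i-j|$, so that every $\ell_i=1$. Give each client one bit per coordinate. Algorithm 1 attains error $1/(2n)$, and by Lemma 2 no protocol goes below $1/(8n)$. The upper bounds of [1] and [3] are at least of order $n$ here.

**Remark 2.** The half-bit loss is not caused by our quantizer. Take any SMP encoders, and suppose $\hat x_i$ is computed from $U$, the side information and the messages on the chain of $i$. Let $\alpha_i$ be its worst-case MSE. Let $\lambda_i$ be the $\rho$-distance from $i$ to the rest of its chain, including 0.

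Set all $y_j=0$ and $x_j=(1-\rho(i,j)/\lambda_i)_+\,z$, with $z$ uniform in the ball of radius $\lambda_i$. This input is admissible, and the other clients on the chain hold 0. Given $U$, the estimate $\hat x_i$ takes at most $2^{r_i}$ values, so $\mathbb P(\|\hat x_i-z\|\le t)\le2^{r_i}(t/\lambda_i)^d$. Integration gives $\alpha_i\ge\frac d{d+2}\lambda_i^24^{-r_i/d}$. By (1) and the AM–GM inequality,
$$\frac1{n^2}\sum_i\alpha_i\ge\frac d{d+2}\cdot\frac{G^2}{n}\,4^{-\sum_ir_i/(nd)} .$$
The left side is the variance term through which [1] and [3] bound the MSE. Algorithm 1 attains the right side asymptotically, at high dimension and high rate.

## V. Proofs of the Theorems

We begin with two observations.

*A weighted inequality.* Let $(\mathbf R,D)$ be achievable and let $w$ be a positive probability vector. Order the clients so that $w_1\le\dots\le w_n$, and put $q_i=n^2Dw_i$. Take $s_i$ from Lemma 2 and set $\delta_i=u_i^24^{-s_i}/2$. Summation by parts gives $\sum_i w_is_i\le\sum_i w_iR_i$. We also have $\sum_i w_i\delta_i/q_i\le1$ and
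$$2+u_i^2/q_i=2\cdot4^{s_i}\big(4^{-s_i}+\delta_i/q_i\big).$$
Jensen's inequality therefore yields
$$\sum_i\frac{w_i}2\log\Big(2+\frac{u_i^2}{q_i}\Big)\le\sum_iw_iR_i+\frac12+\frac12\log\Big(1+\sum_iw_i4^{-s_i}\Big). \tag{3}$$

*Separation.* Let $\mathcal K\subseteq[0,\infty)^n$ be closed, convex and upward closed. Suppose that for every positive probability vector $w$, some $\mathbf R'\in\mathcal K$ satisfies $w\cdot\mathbf R'\le w\cdot\mathbf R$. Then $\mathbf R\in\mathcal K$. Otherwise a nonnegative vector would strictly separate $\mathbf R$ from $\mathcal K$, and it would still do so after a small increase of all its entries.

### A. Proof of Theorem 1

The first two inequalities follow from Lemma 1 and Algorithm 1. For the third, take $w_i=1/n$ in (3). By (1), the left side of (3) is $R_{\rm T}(D)$. The average of the numbers $4^{-s_i}=2\delta_i/u_i^2$ is at most 1, and also at most $2nD/\ell_{\min}^2$.

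For the converse, (1) and the AM–GM inequality show that every pair (2) satisfies
$$\frac1n\sum_iR_i\ge\frac1n\sum_i\log\rho(i,p(i))-\frac12\log(nD)\ge\frac12\log\frac{G^2}{nD}. \tag{4}$$
The last expression is convex and decreasing in $D$, so it bounds $R_{\rm ch}(D)$ from below. Compare this with Lemma 4(b), where $c\to1$ as $D\to0$. ∎

### B. Proof of Theorem 2

Given $w$, use Algorithm 2 with the order and noise levels of (3). Since $q_{p(i)}\le q_i$ and $g_i\ge u_i$, its rates satisfy
$$R_i'\le\frac12\log\Big(2+\frac{g_i^2}{q_i}\Big)\le\frac12\log\Big(2+\frac{u_i^2}{q_i}\Big)+\log\frac{g_i}{u_i}. \tag{5}$$
Lemma 3 and summation by parts give $\sum_iw_i\log(g_i/u_i)\le2$. Together with (3), this gives $w\cdot\mathbf R'\le w\cdot\mathbf R+3$. Apply separation to $\{\mathbf R':(\mathbf R',D)\in\mathcal C\}$. ∎

### C. Proof of Theorem 3

(a) Average (5) with $q_i=nD$, and use (1) and Lemma 3.

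(b) Order the clients by independent uniform times in $(0,1)$, and give vertex 0 time 0. Explore the chain of a fixed client as follows. At the current client, inspect the other vertices by increasing distance. Reveal only whether each time is smaller than the current time, and reveal the time itself at the first success.

Times decrease along the chain, so a client visited or rejected before cannot be a success. The next vertex is thus either 0 or a client never inspected before, whose time is conditionally uniform below the current time. Hence the time $\theta_l$ of the $l$-th vertex satisfies $\mathbb E\theta_l\le2^{-l}$, where we set $\theta_l=0$ once the chain has ended.

Put $L=\lfloor2\log n\rfloor+2$. With probability at least $1/2$, all client times are at least $1/(2n)$. By Markov's inequality and a union bound, the probability that some chain has $\theta_{L+1}\ge1/(2n)$ is at most $n^22^{-L}<1/2$. So for some order no chain is longer than $L$.

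(c) Place the clients at the leaves of a complete binary tree of height $m=\log n$, and fix $B>1$. Let $\Delta_{ij}=B^h$ when the lowest common ancestor of $i,j$ has height $h$, and let $\Delta_i=B^{m+1}$. Then $\rho$ and $u$ both equal the given edge lengths.

Call a client an *exit* of a subtree if it lies in the subtree and its predecessor does not. Every subtree has an exit. Suppose each has exactly one. By induction, a subtree of height $h$ then contains a client at least $h$ links from its exit: apply the hypothesis to the half that does not contain the exit. This produces a chain of length at least $m+1$.

So if all lengths are at most $m$, some subtree, of height $h\ge1$, has two exits. More than $k(t)$ links then exceed $t$ for every $t\in[B^h,B^{h+1})$. Integrating the excess against $dt/t$ gives $\prod_i\rho(i,p(i))\ge BG^n$. The bound (4) thus improves by $(\log B)/n$, whereas $R_{\rm T}(D)=\frac12\log\frac{G^2}{nD}+o(1)$ as $D\to0$. Finally, $B$ is arbitrary. ∎

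### D. Proof of Corollary 1

With the notation of (3), the weighted AM–GM inequality gives
$$n^2D\ge\sum_i\delta_i\ge\prod_i(\delta_i/w_i)^{w_i}\ge\tfrac12\,4^{-R}\prod_i(u_i^2/w_i)^{w_i}.$$
This proves the lower bound.

For each $w$, Lemma 4(a) with $q_i=n^2Dw_i$ gives rates with $w\cdot\mathbf R'\le\frac12\log\frac{c^2\Gamma}{n^2D}$. By Lemma 1 and separation, the right side is SMP-achievable as a common rate. Since $c\to1$ as $D\to0$, the upper bound follows. ∎

## VI. Conclusion

Under distance constraints, joint decoding, direct computation of the mean and interaction together save at most one bit per coordinate per client over chains. At high accuracy the worst-case saving is exactly half a bit.

The results are asymptotic in $d$, and the codebooks are not computationally efficient. The gaps are additive, so they give no multiplicative guarantee when the optimal rate is far below one bit. We do not claim that the gaps of one, two and three bits are sharp. In particular, we leave open whether half a bit suffices at every accuracy.

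## References

[1] K. Liang and Y. Wu, "Improved communication efficiency for distributed mean estimation with side information," arXiv:2102.02525.

[2] A. T. Suresh, F. X. Yu, S. Kumar and H. B. McMahan, "Distributed mean estimation with limited communication," arXiv:1611.00429.

[3] P. Mayekar, A. T. Suresh and H. Tyagi, "Wyner-Ziv estimators: Efficient distributed mean estimation with side information," arXiv:2011.12160.

[4] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos and D. Alistarh, "New bounds for distributed mean estimation and variance reduction," arXiv:2002.09268.

[5] A. T. Suresh, Z. Sun, J. H. Ro and F. Yu, "Correlated quantization for distributed mean estimation and optimization," arXiv:2203.04925.

[6] H. Vardhan and A. Mazumdar, "Collaborative compressors in distributed mean estimation with limited communication budget," arXiv:2601.18950.

[7] S. Li and A. Ramamoorthy, "Rate and power allocation under the pairwise distributed source coding constraint," arXiv:0807.2292.

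[8] J. Li, A. Deshpande and S. Khuller, "On computing compression trees for data collection in sensor networks," arXiv:0907.5442.

[9] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," arXiv:0707.3461.

[10] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, 2005.

[11] A. B. Wagner, S. Tavildar and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," arXiv:cs/0510095.

[12] S. Tavildar, P. Viswanath and A. B. Wagner, "The Gaussian many-help-one distributed source coding problem," arXiv:0805.1857.

[13] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[14] J. C. Gower and G. J. S. Ross, "Minimum spanning trees and single linkage cluster analysis," *Applied Statistics*, 1969.

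[15] M. Imase and B. M. Waxman, "Dynamic Steiner tree problem," *SIAM J. Discrete Math.*, 1991.

[16] M. Khan, G. Pandurangan and V. S. A. Kumar, "Distributed algorithms for constructing approximate minimum spanning trees in wireless sensor networks," *IEEE Trans. Parallel Distrib. Syst.*, 2009.

## Appendix

Throughout the Appendix, $o(1)$ refers to $d\to\infty$ and is uniform over admissible inputs.

### A. Proof of Lemma 1

*A single system of chains.* The time $t_i$ is exponential with mean 1. The errors $N_i=z_i-x_i$ are independent, and $N_i$ is uniform on the centred ball of radius $\sqrt{q_i}$. Put $N_0=0$.

Let $h_i^*$ be the reference the server would use if all earlier decodings were correct. It is independent of the codebook of Client $i$. Moreover,
$$z_i-h_i^*=b_i+N_i-N_{p(i)},$$
where $b_i$ is deterministic and $\|b_i\|\le\rho(i,p(i))$. The three cross terms in the squared norm have mean zero and variance $O(1/d)$. So with probability $1-o(1)$, the point $(z_i,t_i)$ lies in the search region around $h_i^*$.

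The expected number of other points in that region with the same label is at most
$$d\,\big((1+\eta)a_i/q_i\big)^{d/2}\,2^{-r_i}=o(1),$$
because $\frac12\log(1+\eta)<\eta$. By induction on $i$, all $\hat x_i=z_i$ with probability $1-o(1)$. The projected output has bounded error, so the MSE is at most $\sum_iq_i/n^2+o(1)$. Let $\eta\to0$.

*Convexity.* Take finitely many SMP-achievable pairs $(\mathbf R^b,D^b)$ and positive weights $\mu_b$ with sum 1. Apply a shared Haar rotation to all vectors. Split the coordinates into blocks of sizes $\mu_bd+O(1)$, and divide block $b$ by $\sqrt{(1+\eta)\mu_b}$.

The fraction of a fixed vector's squared norm that falls in block $b$ tends to $\mu_b$ in probability. Applying this to the vectors $x_i-y_i$ and $x_i-x_j$ shows that all rescaled blocks are admissible with probability $1-o(1)$.

Run the $b$-th protocol on block $b$ with fresh randomness, undo the scaling and rotation, and project. The rates tend to $\sum_b\mu_b\mathbf R^b$, and the MSE is at most $(1+\eta)\sum_b\mu_bD^b+o(1)$. Let $\eta\to0$. ∎

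### B. Proof of Lemma 2

*Step 1: the source.* Call $A\subseteq[n]$ a *cluster* if it is a class of the relation $u\le t$ for some $t\ge0$. In particular, a cluster does not contain 0. The values of $t$ for which $A$ is a class form an interval $[b_A,e_A)$.

Any two clusters are nested or disjoint. Every singleton is a cluster with $b_A=0$. Any other cluster $A$ is partitioned by its children $A'$, which are clusters with $e_{A'}=b_A$.

Fix $\kappa\in(0,1)$, and put $\sigma_A=\kappa e_A^2/2$ and $\tau_A=\kappa b_A^2/2$. Telescoping gives
$$\sum_{C:\ i\in C\subseteq A}(\sigma_C-\tau_C)=\sigma_A\qquad(i\in A). \tag{6}$$
Take independent vectors $\xi_C\sim\mathcal N\big(0,(\sigma_C-\tau_C)I_d/d\big)$, one for each cluster, and set
$$X_i=\sum_{C\ni i}\frac{\xi_C}{\sqrt{|C|}},\qquad X_0=0,\qquad y_i=0 .$$

The clusters that contain $i$ but not $j$ have disjoint intervals inside $[0,u(i,j))$. Their values $\sigma_C-\tau_C$ therefore sum to at most $\kappa u(i,j)^2/2$. Consequently
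$$\mathbb E\|X_i-X_j\|^2\le\kappa u(i,j)^2\le\kappa\Delta_{ij}^2\qquad(0\le i<j\le n).$$
By the law of large numbers, the input is admissible with probability $1-o(1)$.

Consider a protocol with budgets $r_i$ and MSE at most $D+\epsilon$. Its projected output is bounded, and $\mathbb E\|X_i\|^4$ is bounded uniformly in $d$. By Cauchy–Schwarz, inadmissible inputs contribute $o(1)$ to its average error. Fix a value of $U$ for which the average error is at most $D+\epsilon+o(1)$, and let $M$ be the final board.

Write $\operatorname{mmse}(Z\mid W)=\mathbb E\|Z-\mathbb E[Z\mid W]\|^2$. Then
$$V:=\operatorname{mmse}\Big(\sum_iX_i\,\Big|\,M\Big)\le n^2(D+\epsilon)+o(1). \tag{7}$$
For each cluster $A$ define
$$F_A=(\xi_C)_{C\supsetneq A},\qquad T_A=\sum_{i\in A}X_i,$$
$$V_A=\operatorname{mmse}(T_A\mid M,F_A),\qquad \gamma_A=\tfrac1dI(\xi_A;M\mid F_A).$$

*Step 2: independence survives communication.* Each event $\{M=m\}$ has the form $\bigcap_i\{X_i\in B_{i,m}\}$. Independent groups of inputs therefore remain independent given $M$.

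The maximal clusters partition $[n]$ and have independent inputs. Also, given $(F_A,\xi_A)$, the inputs of the different children of $A$ and the inputs outside $A$ are mutually independent. Since $F_{A'}=(F_A,\xi_A)$ for each child $A'$, we obtain
$$V=\sum_{A\text{ maximal}}V_A,\qquad \operatorname{mmse}(T_A\mid M,F_A,\xi_A)=\sum_{A'\text{ child of }A}V_{A'}, \tag{8}$$
where the second identity is for $|A|>1$.

*Step 3: one cluster.* We claim that for $|A|>1$,
$$V_A\ge\max\Big\{1,\frac{\sigma_A}{\tau_A}4^{-\gamma_A}\Big\}\sum_{A'\text{ child of }A}V_{A'}. \tag{9}$$
Write $\sigma=\sigma_A$ and $\tau=\tau_A$, so that $\sigma>\tau>0$. Put
$$Z=\sum_{C\subseteq A}\sqrt{\frac{|C|}{|A|}}\;\xi_C,\qquad N=\frac{\sigma}{\sigma-\tau}\,\xi_A-Z .$$
The difference $T_A-\sqrt{|A|}\,Z$ is a function of $F_A$. By (6), $\mathbb E\|Z\|^2=\sigma$, and for $i\in A$,
$$\mathbb E\langle Z,X_i\rangle=\frac{\sigma}{\sqrt{|A|}},\qquad \mathbb E\langle\xi_A,X_i\rangle=\frac{\sigma-\tau}{\sqrt{|A|}} .$$
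Thus $\mathbb E\langle N,X_i\rangle=0$ for $i\in A$. The vector $N$ is also uncorrelated with $F_A$ and with the inputs outside $A$.

All these variables are jointly Gaussian, with independent and identically distributed coordinates. Hence $N$ is independent of $(X_1,\dots,X_n,F_A)$, and so of $(Z,M,F_A)$. It follows that
$$\nu:=\mathbb E\|N\|^2=\frac{\sigma^2}{\sigma-\tau}-\sigma,\qquad 1+\frac\sigma\nu=\frac\sigma\tau .$$

Let $\hat Z=\mathbb E[Z\mid M,F_A]$ and $\omega=\mathbb E\|Z-\hat Z\|^2=V_A/|A|$. Observing $\xi_A$ is the same as observing $Z+N$. Since the Gaussian distribution maximizes entropy for a given second moment,
$$d\gamma_A\ge h(Z+N)-h(Z-\hat Z+N)\ge\frac d2\log\frac{\sigma+\nu}{\omega+\nu}.$$
Therefore $1+\omega/\nu\ge(\sigma/\tau)4^{-\gamma_A}$.

Next, the estimator $\hat Z+\frac{\omega}{\omega+\nu}(Z+N-\hat Z)$ of $Z$ is a function of $(M,F_A,\xi_A)$. Its mean squared error is $\omega/(1+\omega/\nu)$. By (8), $\sum_{A'}V_{A'}\le V_A/(1+\omega/\nu)$. This proves (9).

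For a singleton, $V_{\{i\}}=\operatorname{mmse}(\xi_{\{i\}}\mid M,F_{\{i\}})$. The same entropy bound gives
$$V_{\{i\}}\ge\sigma_{\{i\}}4^{-\gamma_{\{i\}}}. \tag{10}$$

*Step 4: unrolling.* Put $s_i=\sum_{A:\,\min A=i}\gamma_A\ge0$. Equations (8)–(10) give
$$V\ge\sum_i\sigma_{\{i\}}4^{-\gamma_{\{i\}}}\prod_{A\ni i,\ |A|>1}\max\Big\{1,\frac{\sigma_A}{\tau_A}4^{-\gamma_A}\Big\}.$$
In the $i$-th term, keep the second entry of the maximum when $\min A=i$, and keep 1 otherwise. The clusters with $\min A=i$ are exactly the classes of $i$ at levels $t<u_i$. Their ratios telescope, so
$$V\ge\frac\kappa2\sum_iu_i^2\,4^{-s_i}. \tag{11}$$

*Step 5: counting bits.* Let $S=\{j,\dots,n\}$ and $\Xi=(\xi_C)_{C\not\subseteq S}$. The family $\Xi$ determines all inputs outside $S$. Given $\Xi$, the protocol branches only at bits written by clients in $S$. Hence $H(M\mid\Xi)\le\sum_{i\in S}r_i$.

List the clusters contained in $S$ by decreasing size, and let $\xi_{<A}$ denote the variables listed before $\xi_A$. The family $(\Xi,\xi_{<A})$ contains $F_A$ and is independent of $\xi_A$. The chain rule thus gives
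$$\sum_{i\ge j}r_i\ge\sum_{A\subseteq S}I(\xi_A;M\mid\Xi,\xi_{<A})\ge\sum_{A\subseteq S}I(\xi_A;M\mid F_A)=d\sum_{i\ge j}s_i. \tag{12}$$

Combine (7), (11) and (12), and let $d\to\infty$, then $\epsilon\to0$ and $\kappa\to1$. The vectors $(s_i)$ stay bounded by (12), and any limit point satisfies the lemma. ∎

### C. Proof of Lemma 3

Merging $0,\dots,j-1$ into one vertex changes neither $g_i$ nor $u_i$ for $i\ge j$. So we may assume $j=1$. By (1), we must prove $\prod_ig_i\le4^n\prod_i\ell_i$.

Regard a minimum spanning tree as a continuous metric tree rooted at 0. Its distances dominate $\rho$. We insert the clients in order and maintain disjoint half-open segments of positive length, one starting at each inserted client and running toward the root.

At the end, no segment can extend past its client's parent. The product of the segment lengths is then at most $\prod_i\ell_i$. It therefore suffices to insert Client $i$ so that the product is multiplied by at least $g/4$, where $g=g_i$.

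Parametrize the path from $i$ to the root by distance from $i$. Its length is at least $g$. Consider an old segment that meets the part $[0,g/2)$ of this path. It consists of an initial piece of length $\lambda$ off the path, followed by an interval $[\alpha,\beta)$ of the path. Its owner is at distance at least $g$ from $i$, so $\lambda\ge g-\alpha>\alpha$. The intervals of different old segments are disjoint.

Shorten each such segment to its initial piece. Give Client $i$ the segment $[0,\beta^*)$, where $\beta^*$ is the maximum of $g/2$ and all these $\beta$. The segments remain disjoint, and the product of their lengths is multiplied by
$$\beta^*\prod\frac{\lambda}{\lambda+\beta-\alpha}.$$

At most one interval has $\beta>g/2$, and in that case $\beta^*=\beta$. Since $\lambda>\alpha$, the function $\beta\lambda/(\lambda+\beta-\alpha)$ increases with $\beta$. For a lower bound we may therefore assume that $\beta^*=g/2$ and that all intervals lie in $[0,g/2)$. Each factor satisfies
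$$\frac{\lambda}{\lambda+\beta-\alpha}\ge1-\frac{\beta-\alpha}{g-\alpha}=\exp\Big(-\int_\alpha^\beta\frac{dt}{g-t}\Big).$$
The intervals are disjoint and $\int_0^{g/2}dt/(g-t)=\ln2$, so these factors have product at least $1/2$. The total multiplier is at least $g/4$. ∎

### D. Proof of Lemma 4

Use the encoders of Section IV-A with $r_i=\lfloor d(R_i+\eta)\rfloor$ for the stated rates. The server looks for one point from each codebook, with the received label and $t\le d$, whose positions satisfy
$$\|z_i'-z_j'\|\le c\Delta_{ij},\qquad\|z_i'-y_i\|\le c\Delta_i. \tag{13}$$
If there is exactly one such tuple, it outputs the average of the positions. Otherwise it outputs $\frac1n\sum_iy_i$.

The true tuple satisfies (13), since $\sqrt{q_i}\le n\sqrt D$ and every distance bound is at least $\ell_{\min}$. All its times are at most $d$ with probability $1-o(1)$.

Consider false tuples that differ from the true one exactly on a nonempty set $S$. Let $W_S$ bound the volume of the set of $(z_i')_{i\in S}$ satisfying (13) when the other positions are the true ones. By independence of the codebooks and labels, the expected number of such false tuples is at most
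$$W_S\prod_{i\in S}\frac{d\,2^{-r_i}}{v\,q_i^{d/2}}. \tag{14}$$
If (14) is $o(1)$ for every $S$, the MSE is at most $D+o(1)$, as in Appendix A.

(a) Merge 0 and the clients outside $S$ into one vertex, and take a minimum spanning tree of the resulting graph. By (1), its edge lengths are the numbers $u_i$, $i\in S$, computed in the merged graph. These are at most the original $u_i$. Integrating from the leaves to the root gives $W_S\le\prod_{i\in S}v(cu_i)^d$. Hence (14) is $o(1)$.

(b) Take $q_i=nD$. The stated rate equals
$$\frac12\log\frac{c^2}{nD}+\frac12+\frac{\log2n}{2n}.$$
If $S\ne[n]$, every $z_i'$ with $i\in S$ lies within distance $c$ of a fixed point. Then $W_S\le(vc^d)^{|S|}$, and (14) is $o(1)$.

Now let $S=[n]$. Decompose the tuple orthogonally into $\sqrt n\,\bar z'\in\mathbb R^d$ and its deviations from the mean, which lie in a space of dimension $(n-1)d$. The first component lies in a ball of radius $\sqrt n\,c\,2^n$. The second has squared norm
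$$\sum_i\|z_i'-\bar z'\|^2=\frac1n\sum_{i<j}\|z_i'-z_j'\|^2\le\frac{(n-1)c^2}{2}.$$
By Stirling's formula, for fixed $m$ a ball of squared radius $ma$ in dimension $md$ has volume $(va^{d/2})^m2^{o(d)}$. Therefore
$$W_{[n]}\le(vc^d)^n\,\big(n\,2^{n+1}\big)^{d/2}\,2^{o(d)} .$$
Since $\frac12\log(n2^{n+1})=n\big(\frac12+\frac{\log2n}{2n}\big)$, the quantity (14) is again $o(1)$. Let $\eta\to0$ in both parts. ∎
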